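# The Covering Number of Convolution Type Kernels up to a Constant Factor in the Radius

Claude

*Autonomous unpublished manuscript*

We study the covering number, in the uniform norm, of a ball in the reproducing kernel Hilbert space of a convolution type kernel $K(x,t)=k(x-t)$ on $[0,1]^n$. When the Fourier transform $\hat k$ is a product of positive, even, log-concave functions, we give an explicit formula that is exact up to multiplying the covering radius by a constant. The constant depends on the dimension only, and not on the kernel or its width. Other kernels are estimated by comparison. In particular, Zhou's bound for exponentially decaying $\hat k$ is sharpened and extended to every rate of decay. For Gaussian kernels we obtain an asymptotic equality that is uniform as the width tends to zero. It describes, through elliptic integrals, the whole transition from the order conjectured by Zhou to the order found by Kühn.

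*Key Words:* Learning Theory; covering number; reproducing kernel Hilbert space; Gaussian kernel; Green potential.

## 1. INTRODUCTION

Bounds for the sample error of a kernel method rest on the **covering numbers** of balls in a reproducing kernel Hilbert space [8]. The width of the kernel is usually tuned to the sample, so such bounds are needed uniformly over families of kernels.

Let $X=[0,1]^n$, and let
$$k(x)=(2\pi)^{-n}\int_{\mathbb R^n}\hat k(\xi)e^{ix\cdot\xi}\,d\xi,$$
where $\hat k\ge0$ is even and integrable. The kernel $K(x,t)=k(x-t)$ defines a reproducing kernel Hilbert space $\mathscr H_K$ on $X$ and an integral operator $L_K$ on $L^2(X)$, with Lebesgue measure. The ball $B_R$ of radius $R$ in $\mathscr H_K$ is the image under $L_K^{1/2}$ of the ball of radius $R$ in $L^2(X)$. We write $\mathcal N(B_R,\eta)$ for the least number of closed balls of radius $\eta$ in $C(X)$ that cover $B_R$, or equivalently its closure.

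Zhou [19, Theorem 3] proved that $\ln\mathcal N(B_R,\eta)=O(\ln^{n+1}(R/\eta))$ if $\hat k(\xi)\le C_0e^{-\lambda|\xi|}$ with $\lambda>4+2n\ln4$. Lower bounds followed in [20]. For the Gaussian kernel $e^{-|x|^2/\sigma^2}$ he conjectured that the exponent $n+1$ can be lowered to $n/2+1$. Kühn [12] disproved this: for fixed $\sigma$ the order is $\ln^{n+1}(R/\eta)/(\ln\ln(R/\eta))^n$. For the univariate case see also [4].

Upper bounds that track $\sigma$ are due to van der Vaart and van Zanten [17] and to Steinwart and Fischer [16]. In [16] Kühn's order is obtained with a constant $C_n\sigma^{-n}$ for $\sigma\le1$, and with a constant tending to $2^n/n!$ as $\eta\to0$. Janz, Akhavan and Tsybakov [10] determined the order of the related information gain for fixed kernels under several types of spectral decay.

Sharper results are known for neighbouring problems. Widom [18] found the leading term of the logarithms of the eigenvalues of $L_K$ for fixed univariate kernels whose Fourier transforms decay exponentially or faster. Finer estimates exist for the eigenvalues of the sinc kernel [7] and for univariate approximation with the Gaussian kernel [11]. The leading term of the entropy of bounded holomorphic functions is a relative capacity; see [6, 9] and the references there, and [1] for other analytic classes.

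Here we determine the covering number to within a constant factor in $\eta$, with one constant for a whole class of kernels. Call $\omega:\mathbb R\to[0,\infty)$ **admissible** if it is even and convex, $\omega(0)=0$, and $\omega\not\equiv0$. Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $\kappa$, and $\mathbf K',\mathbf E'$ those of modulus $\sqrt{1-\kappa^2}$. For $t>0$, $0<r<b$ and $\kappa=r/b$, set
$$F(t,r,b):=\frac1{\mathbf K}\left\{\frac\pi2t\,\mathbf K'-\frac\pi4b+\int_0^{\pi/2}\frac{\omega(r\sin\theta)}{\sqrt{1-\kappa^2\sin^2\theta}}\,d\theta\right\},\tag{1.1}$$
$$\Lambda(t):=\sup_{b>0}\ \inf_{0<r<b}F(t,r,b),\qquad \gamma_j:=\int_j^{j+1}\Lambda(t)\,dt,\quad j\in\mathbb Z_+.\tag{1.2}$$
Given admissible $\omega_1,\dots,\omega_n$, denote the corresponding quantities by $\Lambda_i$ and $\gamma_{i,j}$, and put
$$S(L):=\sum_{\alpha\in\mathbb Z_+^n}\Big(L-\sum_{i=1}^n\gamma_{i,\alpha_i}\Big)_+.\tag{1.3}$$

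Our main result, Theorem 2, shows that if $\hat k(\xi)=C_0\exp\{-2\sum_i\omega_i(\xi_i)\}$, then
$$S(L-C_n)\le\ln\mathcal N(B_R,\eta)\le S(L+C_n),\qquad L=\ln\frac{R\sqrt{C_0}}\eta,\tag{1.4}$$
whenever $S(L)>0$. The constant $C_n$ depends on $n$ alone. Each inequality needs only the corresponding one-sided bound on $\hat k$. So the upper bound applies to every kernel in [19, Theorem 3], for any $\lambda>0$. If $\hat k$ is not comparable to a product, the bounds obtained from a majorant and a minorant need not match.

For a fixed Gaussian kernel, or for $\omega_i(\xi)=\lambda|\xi|/2$, the leading term in (1.4) is the one to be expected from [18]. To our knowledge, the precision of (1.4) is new even for a fixed Gaussian kernel, as is its uniformity in the kernel. We illustrate the uniformity by the following consequence.

PROPOSITION 1. *With $\mathbf D:=\mathbf K-\mathbf E$, the equations*
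$$t=\frac{\kappa^2\mathbf K^2-\mathbf D^2}{2\mathbf D^2},\qquad \Lambda_*(t)=\frac{\pi(\kappa^2\mathbf K\mathbf K'-\mathbf D\mathbf E')}{4\mathbf D^2},\qquad0<\kappa<1,\tag{1.5}$$
*define an increasing function $\Lambda_*$ on $(0,\infty)$. Set*
$$\Psi_n(s):=\int_{\mathbb R_+^n}\Big(s-\sum_{i=1}^n\Lambda_*(t_i)\Big)_+dt.$$
*Let $k(x)=e^{-|x|^2/\sigma^2}$ with $0<\sigma\le\sigma_0$, and let $L=\ln\big((\sigma\sqrt\pi)^{n/2}R/\eta\big)$. There is a constant $A$, depending only on $n$ and $\sigma_0$, such that for $L\ge A$,*
$$\left|\frac{\ln\mathcal N(B_R,\eta)}{\sigma^{-2n-2}\,\Psi_n(\sigma^2L)}-1\right|\le\frac AL.\tag{1.6}$$
*In particular, as $L\to\infty$,*
$$\ln\mathcal N(B_R,\eta)\sim\begin{cases}\dfrac{(2/\pi)^{n/2}}{\Gamma(n/2+2)}\,\sigma^{-n}L^{n/2+1},&\text{if }\sigma^2L\to0,\\[3mm]\dfrac{2^n}{(n+1)!}\,\dfrac{L^{n+1}}{\ln^n(\sigma^2L)},&\text{if }\sigma^2L\to\infty.\end{cases}\tag{1.7}$$

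Thus the order $\sigma^{-n}L^{n/2+1}$, which has Zhou's conjectured exponent, is correct precisely when $\sigma^2L$ stays bounded. This includes the case $\eta/R=\sigma^p$ with $p>n/2$ and $\sigma\to0$. There the bounds of [16, 17] carry the power $n+1$ of the logarithm.

## 2. AN EXTREMAL PROBLEM AND RELATED POTENTIALS

In this section we solve the extremal problem (1.2). The function $F$ is a two-parameter analogue of the Mhaskar–Saff functional, and (2.4) below is an analogue of the Mhaskar–Rakhmanov–Saff equation; see [14]. From now on $C$ denotes positive absolute constants, and $C_n$ denotes positive constants depending only on $n$.

The function $\tau(\kappa):=\pi\mathbf K'/(2\mathbf K)$ is the modulus of the Grötzsch ring. It decreases from $\infty$ to $0$ on $(0,1)$, and satisfies [2, Chapter 5]
$$\ln(1/\kappa)\le\tau(\kappa)\le\ln(4/\kappa).\tag{2.1}$$

Let $\Omega_b:=\mathbb C\setminus\{\xi\in\mathbb R:|\xi|\ge b\}$. Let $g_b$ be its Green function, and write $\mathcal G_b\mu:=\int g_b(\cdot,s)\,d\mu(s)$. Put $w(z):=\sqrt{b^2-z^2}$, with positive real part in $\Omega_b$. Boundary values on the real line are always taken from above. We have
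$$g_b(z,s)+g_b(z,-s)=\ln\left|\frac{w(z)+w(s)}{w(z)-w(s)}\right|,\qquad\frac1\pi\int_{-b}^bg_b(z,s)\,ds=\operatorname{Re}w(z)-|\operatorname{Im}z|,\tag{2.2}$$
where $s\in(-b,b)$. Indeed, in each identity the difference of the two sides is bounded and harmonic, and vanishes on the slits.

For $0<r<b$, let $Y(z):=\sqrt{(r^2-z^2)(b^2-z^2)}$ be the branch in the upper half-plane that is positive on $(-r,r)$. Then $Y=-i|Y|$ on $(r,b)$, $Y=-|Y|$ on $(b,\infty)$, and $Y\sim-z^2$ at infinity.

The integral $\int_0^zds/Y(s)$ maps the half-plane onto a rectangle with sides $2\mathbf K/b$ and $\mathbf K'/b$. This gives the classical fact that the probability measure
$$d\mu_{r,b}(s):=\frac{b\,ds}{2\mathbf K\,Y(s)},\qquad s\in(-r,r),$$
has Green potential $\tau(r/b)-\frac{\pi b}{2\mathbf K}\operatorname{Im}\int_0^zds/Y$ in the upper half-plane. So $\mathcal G_b\mu_{r,b}\le\tau(r/b)$, with equality on $[-r,r]$. In this notation,
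$$F(t,r,b)=t\,\tau(r/b)+\int\Big(\omega(s)-\tfrac12\sqrt{b^2-s^2}\Big)d\mu_{r,b}(s).\tag{2.3}$$

Suppose first that $\omega$ is admissible and real analytic. Then $\omega'$ is strictly increasing. For each $r>0$ the equation
$$\frac1\pi\int_{-r}^r\frac{s\,\omega'(s)}{Y(s)}\,ds=\frac2\pi\int_0^{\pi/2}\frac{\kappa\sin\theta\ \omega'(r\sin\theta)}{\sqrt{1-\kappa^2\sin^2\theta}}\,d\theta=\frac12\tag{2.4}$$
has exactly one solution $\kappa=\kappa(r)\in(0,1)$, because the middle term increases from $0$ to $\infty$ with $\kappa$. That term also increases with $r$, so $\kappa(r)$ is continuous and decreasing. Hence $b=b(r):=r/\kappa(r)$ increases continuously from $0$ to $\infty$.

LEMMA 2.1. *Let $\omega$ be admissible and real analytic, $r>0$ and $b=b(r)$. There are a number $\ell\ge0$, an even function $V$ on $\mathbb R$, and an even positive measure $\rho$ on $[-r,r]$ with continuous density and mass $t=t(r)$, such that the following hold.*

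(i) *$V\le\min\{\omega,\ell\}$ on $\mathbb R$, $V=\omega$ on $[-r,r]$, and $V(\xi)=\ell$ for $|\xi|\ge b$.*

(ii) *$\int d\rho(s)/w(s)=1/2$. With $U(\xi):=\int\ln|\xi-s|\,d\rho(s)$,*
$$V(\xi)-\ell=\tfrac12\operatorname{Re}w(\xi)-\int\ln|w(\xi)+w(s)|\,d\rho(s)+U(\xi),\qquad\xi\in\mathbb R.$$

(iii) *$2t\le b\le4t$, and $t(r)$ is continuous and takes every positive value.*

(iv) *$F(t,r,b')\le\ell\le F(t,r',b)$ for all $b'>r$ and $0<r'<b$. Moreover, $\Lambda(t)=\ell$.*

*Proof.* For $\operatorname{Im}z>0$ define
$$\Phi(z):=\frac{Y(z)}{\pi i}\int_{-r}^r\frac{\omega'(s)\,ds}{Y(s)(s-z)}=\frac{Y(z)}{\pi i}\int_{-r}^r\frac{s\,\omega'(s)\,ds}{Y(s)(s^2-z^2)}.\tag{2.5}$$
By (2.4), $\Phi(z)=-i/2+O(z^{-2})$ at infinity. The function $\psi:=\omega'/w$ is analytic and increasing on $(-b,b)$. Since
$$\int_{-r}^r\frac{ds}{(s-z)\sqrt{r^2-s^2}}=\frac{\pi i}{\sqrt{r^2-z^2}},$$
we have, for $z$ near $(-b,b)$,
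$$\Phi(z)=\omega'(z)+\frac{Y(z)}{\pi i}\int_{-r}^r\frac{\psi(s)-\psi(z)}{s-z}\,\frac{ds}{\sqrt{r^2-s^2}}.\tag{2.6}$$
The last integral is positive for $z\in(-b,b)$.

Thus $\Phi$ is continuous in the closed half-plane, with only square-root singularities at $\pm r$ and $\pm b$. Put $p:=-\pi^{-1}\operatorname{Im}\Phi$ on $\mathbb R$. From (2.5) and (2.6) we read off:

- on $[0,r]$, $\operatorname{Re}\Phi=\omega'$ and $p\ge0$;
- on $[r,b]$, $0\le\operatorname{Re}\Phi\le\omega'$ and $p=0$;
- on $[b,\infty)$, $\operatorname{Re}\Phi=0$ and $p\ge0$.

Set $V(z):=\operatorname{Re}\int_0^z\Phi$, extend it by $V(\bar z)=V(z)$, and let $\ell:=V(b)$. Since $\Phi(-\bar z)=-\overline{\Phi(z)}$, both $V$ and $p$ are even, and (i) follows. Moreover, $V$ is subharmonic in $\mathbb C$ with Riesz measure $p(\xi)\,d\xi$, and
$$V(z)=\ell+\tfrac12|\operatorname{Im}z|+O(1/|z|).\tag{2.7}$$
Let $\rho$ be the restriction of $p(\xi)\,d\xi$ to $[-r,r]$.

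For $b'>r$, the function $V+\mathcal G_{b'}\rho-\frac12\operatorname{Re}\sqrt{b'^2-z^2}$ is bounded and subharmonic in $\Omega_{b'}$, and is at most $\ell$ on the slits. For $b'=b$ it is harmonic and equals $\ell$ on the slits. The maximum principle gives
$$V+\mathcal G_{b'}\rho-\tfrac12\operatorname{Re}\sqrt{b'^2-z^2}\le\ell,\quad\text{with equality if }b'=b.\tag{2.8}$$
Together with (2.2) and the evenness of $\rho$, the case of equality yields the formula for $V$ in (ii). It also shows that, as $\xi\uparrow b$,
$$\ell-V(\xi)=w(\xi)\Big(\int\frac{d\rho}w-\frac12\Big)+O(w(\xi)^3).$$
The left side is $O(w(\xi)^2)$ because $V$ is $C^1$ on $\mathbb R$. This proves (ii).

Since $w\le b$ on $[-r,r]$, (ii) gives $t\le b/2$. By (2.8) and (2.2),
$$0\le\frac1\pi\int_{-b}^b(\ell-V)\,d\xi=\int w\,d\rho-\frac{b^2}4\le bt-\frac{b^2}4.$$
Continuity of $t(r)$ follows from (2.6). As $b(r)$ ranges over $(0,\infty)$, (iii) holds.

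Integrating (2.8) against $\mu_{r,b'}$, and using (2.3) and the symmetry of the Green function, we get $F(t,r,b')\le\ell$. Integrating the equality in (2.8) against $\mu_{r',b}$, and using $V\le\omega$, we get $\ell\le F(t,r',b)$. Finally, if $b'\le r$, then
$$\limsup_{r'\uparrow b'}F(t,r',b')\le\omega(b')\le\ell.$$
Hence $\Lambda(t)=\ell$. ∎

Every convex function on $\mathbb R$ is a uniform limit of real analytic convex functions [5]. After symmetrizing and subtracting the value at $0$, we see that every admissible function is a uniform limit of real analytic admissible ones. By (2.3), changing $\omega$ by at most $\varepsilon$ changes $\Lambda$ by at most $\varepsilon$.

LEMMA 2.2. *For every admissible $\omega$, the function $\Lambda$ is finite, nonnegative and nondecreasing, and*
$$\Lambda(\theta t)\ge\theta\Lambda(t),\qquad\theta\ge1,\tag{2.9}$$
$$\omega(\xi)\ge\Lambda(t)-t\ln_+\frac{16t}{|\xi|},\qquad\xi\ne0.\tag{2.10}$$
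*If $\omega$ is real analytic, $t=t(r)$ and $\kappa=\kappa(r)$, then*
$$\Lambda(t)-\Lambda(s)\le(t-s)\ln\frac{8t}{s\kappa},\qquad0<s<t.\tag{2.11}$$

*Proof.* By approximation we may assume that $\omega$ is real analytic. Then $\Lambda(t)=\ell\in[0,\infty)$. Convexity gives $\omega(\theta\xi)\ge\theta\omega(\xi)$, so $F(\theta t,\theta r,\theta b)\ge\theta F(t,r,b)$. This proves (2.9) and the monotonicity.

For $\xi\ge b$ we have $\omega(\xi)\ge V(\xi)=\ell$. For $0<\xi<b$ we have
$$\ell\le F(t,\xi,b)\le t\ln(4b/\xi)+\omega(\xi).$$
As $b\le4t$, (2.10) follows.

For (2.11), choose $r_s<r$ with $t(r_s)=s$. Apply Lemma 2.1(iv) at $r$ and at $r_s$:
$$\Lambda(t)\le F(t,r_s,b)=F(s,r_s,b)+(t-s)\tau(r_s/b)\le\Lambda(s)+(t-s)\ln(4b/r_s).$$
It remains to note that $r_s=\kappa(r_s)b(r_s)\ge2s\kappa$ and $b\le4t$. ∎

## 3. ESTIMATING THE EIGENVALUES

In this section we treat one variable. Let $\omega$ be admissible, and let $T$ be the operator $L_K$ for $\hat k=e^{-2\omega}$, with the interval translated to $[-\frac12,\frac12]$. Thus
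$$\langle T\varphi,\varphi\rangle=\frac1{2\pi}\int_{\mathbb R}|\hat\varphi|^2e^{-2\omega}\,d\xi.$$
Denote its eigenvalues by $\lambda_0\ge\lambda_1\ge\cdots>0$.

To bound them from below, we replace the Riesz measure of $V$ outside $[-b,b]$ by unit masses. Discretizing a potential in this way is a standard device [13, 14]. What we need is an error bound that does not depend on $\omega$.

LEMMA 3.1. *In the setting of Lemma 2.1 there is an entire function $G$ of exponential type at most $1/2$, real on $\mathbb R$, such that*
$$|G|\le Ce^{V-\ell-U}\ \text{ on }\mathbb R,\qquad|G|\ge C^{-1}e^{V-\ell-U}\ \text{ on }[-b,b].$$

*Proof.* Write $c=w(s)$ under integrals with respect to $d\rho(s)$. For $u\ge0$ define
$$\nu(u):=\frac1\pi\int\Big(\frac uc-\arctan\frac uc\Big)d\rho,\qquad\text{so that}\quad\nu'(u)=\frac1\pi\int\frac{u^2}{c(u^2+c^2)}\,d\rho.$$
Then $\nu'$ is increasing, $\nu'\le1/(2\pi)$, and $\nu'(u)/u^2$ is decreasing.

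Let $u(y)$ be the inverse function of $\nu$. It is concave, $u(0)=0$, $u(y)\ge2\pi y$, and $u^2u'$ is increasing. Since $y/u(y)$ is increasing, so is $y^2u'(y)$. Hence
$$0<\frac{u'}u\le\frac1y,\qquad|u''|\le\frac{2u'}y.\tag{3.1}$$

For $\operatorname{Re}\zeta\ge0$ and $c>0$ we have the elementary integrals
$$\frac1\pi\int_0^\infty\ln\Big|1+\frac{\zeta^2}{u^2}\Big|du=\operatorname{Re}\zeta,\qquad\frac1\pi\int_0^\infty\ln\Big|1+\frac{\zeta^2}{u^2}\Big|\frac{c\,du}{u^2+c^2}=\ln\Big|1+\frac\zeta c\Big|.$$
With $\zeta=w(\xi)$, Lemma 2.1(ii) therefore becomes
$$V(\xi)-\ell-U(\xi)=\int_0^\infty\ln\Big|1+\frac{b^2-\xi^2}{u(y)^2}\Big|dy-\int\ln c\,d\rho.$$
Define
$$G(z):=\exp\Big\{-\int\ln c\,d\rho\Big\}\prod_{j=1}^\infty\Big(1+\frac{b^2-z^2}{u(j-\frac12)^2}\Big).$$
As $u(j-\frac12)\ge(2j-1)\pi$, the modulus of the product is at most $\cosh(\frac12|b^2-z^2|^{1/2})$. So $G$ has type at most $1/2$.

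For a function $h$ on $(0,\infty)$ write
$$e_j(h):=h(j-\tfrac12)-\int_{j-1}^jh,\qquad e(h):=\sum_{j\ge1}e_j(h).$$
We use two simple facts. First, $|e_j(h)|\le\sup_{[j-1,j]}|h''|$. Second, $|e_j(h)|\le1$ for all $j$ if $|h'|\le1/y$. With $h_x(y):=\ln|u(y)-x|$ we have
$$\ln|G(\xi)|-(V-\ell-U)(\xi)=e(h_{iw(\xi)})+e(h_{-iw(\xi)})-2e(h_0).\tag{3.2}$$
Put $a(y):=u'(y)/|u(y)-x|$. By (3.1), $|h_x'|\le a$ and $|h_x''|\le y^{-2}+2a^2$.

If $\operatorname{Re}x\le0$, then $a\le1/y$, and the two facts give $|e(h_x)|\le C$.

Now let $x=u(y_0)>0$. Because $u'$ decreases and $y^2u'$ increases, the quotient $(u(y)-u(y_0))/(y-y_0)$ lies between $u'(y)$ and $u'(y)y/y_0$. Hence
$$\Big|h_x'(y)-\frac1{y-y_0}\Big|\le\frac1y,\qquad|h_x''(y)|\le\frac C{y^2}+\frac C{(y-y_0)^2}.$$
The intervals $[j-1,j]$ at distance at least $1$ from both $0$ and $y_0$ thus contribute at most $C$ to $\sum_j|e_j(h_x)|$. At most four intervals remain. On each of them, $h_x$ is the sum of $\ln|y-y_0|$ and a continuous function whose derivative is bounded in modulus by $1/y$. So
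$$e_j(h_x)\le1+\int_{j-1}^j\ln\Big(1+\frac1{2|y-y_0|}\Big)dy\le C.$$
Therefore $e(h_x)\le C$ for $x>0$.

The points $\pm iw(\xi)$ are purely imaginary when $|\xi|\le b$, and real otherwise. Both assertions now follow from (3.2). ∎

The main result of this section reads as follows.

THEOREM 1. *For every admissible $\omega$ and every $m\in\mathbb N$,*
$$\prod_{j=0}^{m-1}\lambda_j\le\prod_{j=0}^{m-1}e^{-2\gamma_j}\qquad\text{and}\qquad\lambda_{m-1}\ge C^{-1}e^{-2\gamma_{m-1}},\tag{3.3}$$
*where $C$ is an absolute constant.*

*Proof.* Changing $\omega$ by at most $\varepsilon$ changes each $\ln\lambda_j$ by at most $2\varepsilon$. So we may assume that $\omega$ is real analytic, and use the objects constructed in Lemma 2.1.

*The upper bound.* Let $v:=\ell-V$ on $\mathbb R$. This function is nonnegative, $C^1$ and supported in $[-b,b]$, and $v'$ has bounded variation. Its inverse Fourier transform $\check v(x)=\frac1{2\pi}\int v(\xi)e^{ix\xi}d\xi$ is therefore $O(x^{-2})$. Set
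$$J(v):=\frac1{2\pi}\int_{\mathbb R}v\,d\xi+\int_{\mathbb R}|x|\,|\check v(x)|^2dx,\qquad W:=t\ell-J(v).$$
We claim that
$$W=\int_0^t\Lambda(s)\,ds.\tag{3.4}$$

By (2.7), the bounded harmonic extension of $v$ to the upper half-plane is $\ell-V(z)+\frac12\operatorname{Im}z$. Taking its normal derivative shows that $|x|\check v(x)$ is the inverse Fourier transform of $\pi p-\frac12$. Let $\tilde v$ be zero, or the function belonging to another parameter $\tilde r$. Expanding the quadratic functional $J$ and using Plancherel's identity gives
$$J(\tilde v)\ge J(v)+\int_{\mathbb R}(\tilde v-v)\,p\,d\xi.\tag{3.5}$$

For $\tilde v=0$ this yields $0\le J(v)\le t\ell$, so $0\le W\le t\Lambda(t)$. In the other case, $\tilde v-v\ge\tilde\ell-\ell$ on $[-r,r]$ and $\tilde v-v\ge0$ outside $[-b,b]$, while $p=0$ elsewhere. Hence $J(\tilde v)-J(v)\ge t(\tilde\ell-\ell)$. Using this also with $r$ and $\tilde r$ exchanged, we find
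$$(\tilde t-t)\Lambda(t)\le\tilde W-W\le(\tilde t-t)\Lambda(\tilde t).$$
Since $\Lambda$ is monotone and $W\to0$ as $t\to0$, (3.4) follows by Riemann sums.

We now use the strong Szegő theorem in its monotone form [15, Section 2.1 and Chapter 6]. If $h$ is a real $C^1$ function on the circle with Fourier coefficients $h_j$, then the $N\times N$ Toeplitz determinant with symbol $e^h$ is at most
$$\exp\Big\{Nh_0+\sum_{j\ge1}j|h_j|^2\Big\}$$
for every $N$.

Take $N>b/\pi$ and $h(\theta)=2v(N\theta)$ for $|\theta|\le\pi$. Then $h_j=2N^{-1}\check v(j/N)$, and the exponent tends to $2J(v)$ as $N\to\infty$. With $q:=e^{2v}-1\ge0$, the Toeplitz matrix has entries $\delta_{jl}+N^{-1}\check q((j-l)/N)$. Its determinant tends to the Fredholm determinant of $I+Q$, where $Q$ is the positive operator on $L^2[-\frac12,\frac12]$ with the continuous kernel $\check q(x-y)$. Hence
$$\prod_{j\ge0}(1+\lambda_j(Q))\le e^{2J(v)}.$$

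Since $e^{2v}\ge e^{2\ell}e^{-2\omega}$, we have $I+Q\ge e^{2\ell}T$. Therefore $1+\lambda_j(Q)\ge\max\{1,e^{2\ell}\lambda_j\}$. Choosing $r$ with $t(r)=m$, we obtain
$$\prod_{j<m}\lambda_j\le e^{2J(v)-2m\ell}=e^{-2W}.$$
By (3.4), this is the first inequality in (3.3).

*The lower bound.* Again let $t(r)=m$. For a nonzero real polynomial $P$ of degree less than $m$, put
$$f(z):=P(z)\exp\Big\{-\int\log(z-s)\,d\rho(s)\Big\},\qquad I_P:=\int_{-r}^r|f|^2d\xi.$$
The function $f$ is analytic in the upper half-plane, continuous in its closure, and $O(1/|z|)$ at infinity. It is real on $\mathbb R\setminus[-r,r]$, because the mass of $\rho$ is an integer.

Cauchy's theorem gives $\int_{\mathbb R}f^2=0$. Hence $\int_{\mathbb R}|f|^2\le2I_P$, a restricted range inequality of the kind used in [13]. By reflection and Cauchy's formula,
$$f(\xi)=\frac1\pi\int_{-r}^r\frac{\operatorname{Im}f(s)}{s-\xi}\,ds,\qquad|\xi|>r.$$
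Thus $|f(\xi)|^2\le rI_P/\xi^2$ for $|\xi|\ge2r$.

Next we show that
$$e^{V(\xi)-\ell}\le\min\{1,e^2x/b\},\qquad x:=\max\{r,|\xi|\}.\tag{3.6}$$
Only the case $x\le b/e^2$ needs proof. Then $w(\xi)+w(s)\ge b$ on the support of $\rho$, and $\frac12w(\xi)\le2m$. Also $U(\xi)=\frac12\int\ln|\xi^2-s^2|\,d\rho\le m\ln x$. So Lemma 2.1(ii) gives
$$V(\xi)-\ell\le m\ln(e^2x/b)\le\ln(e^2x/b).$$

Take $G$ from Lemma 3.1, and recall that $|f|=|P|e^{-U}$ on $\mathbb R$. Splitting the integral at $|\xi|=2r$ and using (3.6), we get
$$\int_{\mathbb R}|PG|^2\le C\int_{\mathbb R}|f|^2e^{2(V-\ell)}\le C\kappa^2I_P+CrI_P\int_{\mathbb R}\min\{\xi^{-2},b^{-2}\}\,d\xi\le C\kappa I_P.$$
Since $V=\omega$ on $[-r,r]$, we also have
$$\int_{\mathbb R}|PG|^2e^{-2\omega}\ge C^{-1}e^{-2\ell}I_P.$$
So the quotient of these two integrals is at least $(C\kappa)^{-1}e^{-2\ell}$. This remains true for complex $P$, since both integrals split into the contributions of its real and imaginary parts.

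By the Paley–Wiener theorem, the functions $PG$ are the Fourier transforms of an $m$-dimensional subspace of $L^2[-\frac12,\frac12]$. The max–min principle gives
$$\lambda_{m-1}\ge(C\kappa)^{-1}e^{-2\Lambda(m)}.$$
Finally, integrating (2.11) over $s\in(m-1,m)$ gives $\Lambda(m)\le\gamma_{m-1}+\frac12\ln(1/\kappa)+C$. The factors involving $\kappa$ cancel, and the second inequality in (3.3) follows. ∎

## 4. ESTIMATING THE COVERING NUMBER

In this section we pass from the eigenvalues to the uniform norm. Eigenfunctions of smooth kernels can fail to be uniformly bounded [19, Example 1], so we work with polynomials instead. Let $\pi_d$ be the orthogonal projection onto the univariate polynomials of degree less than $d$.

LEMMA 4.1. *For every admissible $\omega$ and $d\in\mathbb N$,*
$$\|T^{1/2}\|\le e^{-\gamma_0},\qquad\|(I-\pi_d)T^{1/2}\|\le\sqrt2\,e^{-\Lambda(d/32)}.$$

*Proof.* The first bound is (3.3) with $m=1$. For the second we separate low and high frequencies, as in [19, Theorem 2].

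Let $\|\varphi\|_2=1$ and $\pi_d\varphi=0$. Taylor's formula for $e^{-ix\xi}$ on $|x|\le\frac12$ gives
$$|\hat\varphi(\xi)|\le\frac{(|\xi|/2)^d}{d!}\le\Big(\frac{e|\xi|}{2d}\Big)^d.$$
Apply (2.10) with $t=d/32$. For $|\xi|\le d/2$ it yields $|\hat\varphi|^2e^{-2\omega}\le(e/4)^{2d}e^{-2\Lambda(t)}$. For $|\xi|>d/2$ it yields $e^{-2\omega}\le e^{-2\Lambda(t)}$. Hence
$$\langle T\varphi,\varphi\rangle\le\Big(\frac d{2\pi}(e/4)^{2d}+1\Big)e^{-2\Lambda(t)}\le2e^{-2\Lambda(t)}.$$
This bounds the norm of $T^{1/2}(I-\pi_d)$, and so that of its adjoint. ∎

LEMMA 4.2. *Let $\mathcal P$ be the space of real polynomials of degree less than $d_i$ in $x_i$ for each $i$, and let $D=d_1\cdots d_n$. For all $a,\varepsilon>0$, a ball of radius $a$ in $(\mathcal P,\|\cdot\|_{L^2(X)})$ can be partitioned into at most $\exp\{C_nD(a/\varepsilon)^{1/3}\}$ sets of diameter at most $\varepsilon$ in $C(X)$.*

*Proof.* It suffices to treat the unit ball. In one variable put $x=(1+\cos\theta)/2$, and take the $2d$ nodes $x_j$ given by $\theta_j=(2j-1)\pi/(4d)$. Bernstein's inequality gives
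$$\|P\|_\infty\le(1-\pi/4)^{-1}\max_j|P(x_j)|\le5\max_j|P(x_j)|.$$
The midpoint rule is exact for cosine polynomials of degree less than $4d$, so
$$\frac1{2d}\sum_jP(x_j)^2\sin^2\theta_j=\frac1\pi\int_0^\pi P^2\sin^2\theta\,d\theta\le\|P\|_2^2.$$
Also $\frac1{2d}\sum_j(\sin\theta_j)^{-2/3}\le C$.

Let $Z$ be the product grid, which has $2^nD$ points. For $x\in Z$ let $s_x$ be the product of the corresponding sines. For $\|P\|_2\le1$, Hölder's inequality gives
$$\sum_{x\in Z}|P(x)|^{1/2}\le\Big(\sum_{x\in Z}s_x^2P(x)^2\Big)^{1/4}\Big(\sum_{x\in Z}s_x^{-2/3}\Big)^{3/4}\le C_nD.$$

Round $2\cdot5^nP(x)/\varepsilon$ towards zero to an integer $z_x$. Two polynomials with the same vector $(z_x)$ differ by at most $\varepsilon$ on $X$. Each such vector satisfies $\sum_x|z_x|^{1/2}\le H:=C_nD\varepsilon^{-1/2}$. For any $y>0$, the number of these vectors is at most
$$e^{yH}\Big(\sum_{z\in\mathbb Z}e^{-y\sqrt{|z|}}\Big)^{2^nD}\le\exp\{yH+2^{n+2}Dy^{-2}\}.$$
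Take $y=\varepsilon^{1/6}$. ∎

We can now state the main result.

THEOREM 2. *For each $n$ there is a constant $C_n$ with the following property. Let $\omega_1,\dots,\omega_n$ be admissible, let $S$ be given by (1.3), and put $L_0:=\sum_i\gamma_{i,0}$. Let $C_0,R,\eta>0$ and $L=\ln(R\sqrt{C_0}/\eta)$.*

(a) *If $\hat k(\xi)\le C_0\exp\{-2\sum_i\omega_i(\xi_i)\}$ on $\mathbb R^n$ and $L\ge L_0$, then*
$$\ln\mathcal N(B_R,\eta)\le S(L+C_n).$$

(b) *If $\hat k(\xi)\ge C_0\exp\{-2\sum_i\omega_i(\xi_i)\}$ on $\mathbb R^n$, then*
$$\ln\mathcal N(B_R,\eta)\ge S(L-C_n).$$

*Proof.* Enlarging $\hat k$ adds a positive semidefinite kernel to $K$, and so enlarges $B_R$ [3]. By this and by scaling, we may assume that $\hat k=\prod_ie^{-2\omega_i(\xi_i)}$, $R=1$ and $\eta=e^{-L}$.

Then $L_K=T_1\otimes\cdots\otimes T_n$, and $B_1$ is an ellipsoid in $L^2(X)$ with semi-axes $a_\alpha=\prod_i\lambda_{i,\alpha_i}^{1/2}$. Put
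$$\Sigma:=\sum_\alpha\ln_+(a_\alpha/\eta).$$
The second inequality in (3.3) gives $\Sigma\ge S(L-Cn)$. The first gives, for every real $x$,
$$\sum_j\big(x+\tfrac12\ln\lambda_{i,j}\big)_+=\max_{m\ge0}\sum_{j<m}\big(x+\tfrac12\ln\lambda_{i,j}\big)\le\sum_j(x-\gamma_{i,j})_+.$$
Applying this to one index at a time, we obtain
$$S(L-Cn)\le\Sigma\le S(L).\tag{4.1}$$

An $\eta$-cover in $C(X)$ is also an $\eta$-cover in $L^2(X)$. Project it onto the span of the axes with $a_\alpha>\eta$, and compare volumes in the classical way. This gives $\ln\mathcal N(B_1,\eta)\ge\Sigma$, and (b) follows.

For (a), let $\delta:=L-L_0+1\ge1$, and let $m_i\ge1$ be the number of indices $j$ with $\gamma_{i,j}\le\gamma_{i,0}+\delta/n$. This number is finite, since (3.3) forces $\gamma_{i,j}\to\infty$. Then
$$M:=m_1\cdots m_n\le\#\Big\{\alpha:\sum_i\gamma_{i,\alpha_i}\le L+1\Big\}.\tag{4.2}$$
Moreover, $\Lambda_i(2m_i)\ge\gamma_{i,m_i}>\gamma_{i,0}+\delta/n$. By (2.9), for $l\in\mathbb Z_+$,
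$$\Lambda_i(2^{l+1}nm_i)\ge2^l(\gamma_{i,0}+\delta)\ge\gamma_{i,0}+\delta-1+2^l.$$

Let $\Pi_l$ be the orthogonal projection of $L^2(X)$ onto the polynomials of degree less than $2^{l+6}nm_i$ in each $x_i$. Its rank is $D_l=(2^{l+6}n)^nM$. Write $I-\Pi_l$ as a telescoping sum over the coordinates and apply Lemma 4.1. This gives
$$\|f-\Pi_lf\|_2\le\sqrt2\,n\,e^{-L_0-\delta+1-2^l}=\sqrt2\,n\,\eta\,e^{-2^l},\qquad f\in B_1.\tag{4.3}$$
Thus $f=\sum_{l\ge0}f_l$ in $L^2(X)$, where $f_0=\Pi_0f$ and $f_l=(\Pi_l-\Pi_{l-1})f$. For each $l$ we partition the possible values of $f_l$ into sets of diameter at most $2^{-l-1}\eta$ in $C(X)$.

Let $l\ge1$. Then (4.3) gives $\|f_l\|_2\le\sqrt2\,n\eta e^{-2^{l-1}}$. By Lemma 4.2, the logarithm of the number of sets is at most
$$C_nD_l\big(2^le^{-2^{l-1}}\big)^{1/3}.$$
The sum of these bounds over $l\ge1$ is at most $C_nM$. In particular, all but finitely many of the partitions consist of a single set.

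Let $l=0$. The set $\Pi_0B_1$ is an ellipsoid in a space of dimension $D_0$. Its semi-axes $a_j'$, in decreasing order, are bounded by those of $B_1$. Its $\eta/2$-neighbourhood in that space lies in the ellipsoid with semi-axes $\frac32\max\{a_j',\eta\}$. So a maximal $\eta$-separated subset in the $L^2$ norm has at most $3^{D_0}e^\Sigma$ points. Applying Lemma 4.2 to the balls of radius $\eta$ around these points, we obtain a partition into at most $e^{\Sigma+C_nM}$ sets.

If $f_l$ and $g_l$ lie in the same set for every $l$, then
$$\|f-g\|_\infty\le\sum_{l\ge0}2^{-l-1}\eta=\eta.$$
Hence $\ln\mathcal N(B_1,\eta)\le\Sigma+C_nM$. By (4.1) and (4.2),
$$\Sigma+C_nM\le S(L+1)+C_nM\le S(L+1+C_n).$$
This proves (a). ∎

Since $S(L)>0$ exactly when $L>L_0$, Theorem 2 contains (1.4). For product kernels, Lemma 4.1 shows that the condition $L\ge L_0$ holds for every $\eta$ up to the radius of $B_R$ in $L^2(X)$.

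## 5. GAUSSIAN KERNELS AND EXPONENTIAL DECAY

To evaluate $S$ in examples, we compare it with the integral
$$\mathcal I(L):=\int_{\mathbb R_+^n}\Big(L-\sum_i\Lambda_i(t_i)\Big)_+dt.$$
Jensen's inequality on each unit cube, and (2.9), give respectively
$$S(L)\le\mathcal I(L),\qquad\mathcal I(\theta L)\le\theta^{n+1}\mathcal I(L)\quad(\theta\ge1).\tag{5.1}$$

The Gaussian $e^{-x^2/\sigma^2}$ has Fourier transform $\sigma\sqrt\pi\,e^{-\sigma^2\xi^2/4}$. So the next example makes Theorem 2 explicit for Gaussian kernels with an arbitrary width in each coordinate.

EXAMPLE 1. *Let $\sigma>0$ and $\omega(\xi)=\sigma^2\xi^2/8$. Then $\Lambda(t)=\sigma^{-2}\Lambda_*(\sigma^2t)$, with $\Lambda_*$ given by (1.5). Moreover,*
$$\Lambda_*(t)\sim\frac{\pi^2t^2}8\quad(t\to0),\qquad\Lambda_*(t)\sim\frac t2\ln t\quad(t\to\infty).\tag{5.2}$$

*Proof.* Equation (2.4) reads
$$\sigma^2b\,\mathbf D=\pi.\tag{5.3}$$
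Substituting $(\sigma^2t,\sigma^2r,\sigma^2b)$ in (1.1) reduces the problem to $\sigma=1$. In that case
$$\mathbf K\,F(t,\kappa b,b)=\frac\pi2t\mathbf K'-\frac\pi4b+\frac{b^2}8\mathbf D.$$
By Lemma 2.1(iv), for fixed $t$ and $b$ the function $\kappa\mapsto F(t,\kappa b,b)$ attains its minimum $\ell$ at the solution of (5.3). The derivatives of $\mathbf K$, $\mathbf K'$ and $\mathbf D$ with respect to $\kappa$, multiplied by $\kappa(1-\kappa^2)$, are $\kappa^2\mathbf K-\mathbf D$, $\kappa^2\mathbf K'-\mathbf E'$ and $\kappa^2\mathbf E$. The value at the minimum and the vanishing of the derivative therefore give
$$\ell\,\mathbf K-\frac\pi2t\,\mathbf K'=-\frac{b^2}8\mathbf D,\qquad-\ell\,\mathbf D+\frac\pi2t\,\mathbf E'=\frac{b^2}8\kappa^2\mathbf K.$$
Legendre's relation says that $\mathbf K\mathbf E'-\mathbf D\mathbf K'=\pi/2$. Solving the system with $b=\pi/\mathbf D$ gives (1.5).

As $\kappa\to1$, we have $\mathbf D\to\infty$, $t\sim1/\mathbf D$ and $\ell\sim\pi^2/(8\mathbf D^2)$. As $\kappa\to0$, we have $\mathbf D\sim\pi\kappa^2/4$, $t\sim2\kappa^{-2}$ and $\ell\sim2\kappa^{-2}\ln(1/\kappa)$. This proves (5.2). ∎

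*Proof of Proposition 1.* Here $C_0=(\sigma\sqrt\pi)^n$ and $\mathcal I(L)=\sigma^{-2n-2}\Psi_n(\sigma^2L)$. Put $\Lambda(0)=0$. We first show that
$$\Lambda(m)-\Lambda(m-1)\le A_0m,\qquad m\in\mathbb N,\tag{5.4}$$
with $A_0$ depending only on $\sigma_0$.

For $m=1$, (2.9) gives $\Lambda(1)\le\sigma_0^{-2}\Lambda_*(\sigma_0^2)$. For $m\ge2$, (2.11) bounds the difference by $\ln(16/\kappa)$, where $\kappa$ belongs to $t=m$. By (5.3) and $b\le4m$ we have $\mathbf D\ge\pi/(4\sigma_0^2m)$. Since $\mathbf D\le C\kappa^2$ for $\kappa\le\frac12$, it follows that $\kappa^{-2}\le C(1+\sigma_0^2m)$. This proves (5.4).

For $x>A_0$, choose $t$ with $\Lambda(t)=x-A_0$, and let $m=\lceil t\rceil$. By (5.4),
$$\sum_j(x-\gamma_j)_+\ge\int_0^m(x-\Lambda)\ge\int_0^t(x-A_0-\Lambda)=\int_0^\infty(x-A_0-\Lambda)_+.$$
The inequality between the outer terms is trivial for $x\le A_0$. Applying it in each variable gives $S(L)\ge\mathcal I(L-nA_0)$.

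As $L_0\le nA_0$, Theorem 2 and (5.1) now give
$$\mathcal I(L-C_n-nA_0)\le\ln\mathcal N(B_R,\eta)\le\mathcal I(L+C_n),\qquad L\ge nA_0.$$
The second inequality in (5.1) turns this into (1.6).

Finally, in the integral defining $\Psi_n(s)$, substitute $t_i=\sqrt{8s}\,x_i/\pi$ for $s\to0$, and $t_i=2sx_i/\ln s$ for $s\to\infty$. By (5.2) and the monotonicity of $\Lambda_*$, the rescaled integrands are supported in a fixed bounded set. Dominated convergence gives
$$\Psi_n(s)\sim\frac{(2/\pi)^{n/2}}{\Gamma(n/2+2)}s^{n/2+1}\quad(s\to0),\qquad\Psi_n(s)\sim\frac{2^n}{(n+1)!}\frac{s^{n+1}}{\ln^ns}\quad(s\to\infty).$$
This proves (1.7). ∎

We close with exponentially decaying Fourier transforms. Write $|\xi|_1=\sum_i|\xi_i|$ and
$$\beta(\lambda):=\tau\Big(\tanh\frac\pi{2\lambda}\Big).$$
This is the constant that appears in Widom's eigenvalue asymptotics [18].

THEOREM 3. *Let $\lambda>0$, $\beta=\beta(\lambda)$ and $L=\ln(R\sqrt{C_0}/\eta)\ge n\beta/2$. If $\hat k(\xi)\le C_0e^{-\lambda|\xi|_1}$, then*
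$$\ln\mathcal N(B_R,\eta)\le\frac{(L+C_n)^{n+1}}{(n+1)!\,\beta^n}.\tag{5.5}$$
*The leading coefficient is best possible: if $\hat k(\xi)\ge C_0e^{-\lambda|\xi|_1}$, then*
$$\ln\mathcal N(B_R,\eta)\ge\frac{(L-C_n-n\beta/2)_+^{n+1}}{(n+1)!\,\beta^n}.$$

*Proof.* Take $\omega_i(\xi)=\lambda|\xi|/2$. We show that $\Lambda(t)=\beta t$.

Fix $t$, and let $r,b,\kappa$ be the parameters belonging to $t$ for the real analytic function $\omega_\varepsilon(\xi)=\frac\lambda2(\sqrt{\xi^2+\varepsilon^2}-\varepsilon)$. If $\omega_\varepsilon'$ is replaced by its upper bound $\lambda/2$, then (2.4) becomes $\frac\lambda\pi\operatorname{artanh}\kappa=\frac12$. Its solution is $\kappa_*=\tanh(\pi/(2\lambda))$. Hence $\kappa\ge\kappa_*$ and $r\ge2t\kappa_*$.

It follows that $\omega_\varepsilon'(r\sin\theta)\to\lambda/2$ for $0<\theta\le\pi/2$ as $\varepsilon\to0$, and so $\kappa\to\kappa_*$ by (2.4). Since $b\le4t$, Lemma 2.1(iv) gives
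$$\Lambda(t)=\lim_{\varepsilon\to0}\Big\{t\,\tau(\kappa)+\frac b{\mathbf K}\Big(\frac\lambda2\operatorname{artanh}\kappa-\frac\pi4\Big)\Big\}=\beta t.$$

Thus $\gamma_j=\beta(j+\frac12)$, and
$$\mathcal I(L-n\beta/2)\le S(L)\le\mathcal I(L)=\frac{L_+^{n+1}}{(n+1)!\,\beta^n}.$$
Both bounds now follow from Theorem 2. ∎

Since $|\xi|\ge|\xi|_1/\sqrt n$, the hypothesis $\hat k(\xi)\le C_0e^{-\lambda|\xi|}$ gives (5.5) with $\beta=\beta(\lambda/\sqrt n)$, for every $\lambda>0$. In the range $\lambda>4+2n\ln4$ treated in [19, Theorem 3], (2.1) yields
$$\beta\ge\ln\frac{2\lambda}{\pi\sqrt n}\ge\frac14\ln(e\lambda).$$
The coefficient of $\ln^{n+1}(R/\eta)$ in that theorem exceeds $(4/\ln(e\lambda))^n$. So (5.5) lowers it by a factor of more than $(n+1)!$.
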